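\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\K}{\textup{(K)}}
\newcommand{\Kp}{\textup{(K$^+$)}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{On a rank condition that characterizes finite switching of sparse optimal controls for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse optimal control problem with terminal observation and box constraints is studied for the one-dimensional heat equation with a Robin boundary condition. The control enters as a source $g(x)u(t)$, where no Fourier coefficient of the profile $g$ vanishes. With $A$ denoting the elliptic operator, it is proved that the optimal control has finitely many switching points for every target if and only if $g,Ag,A^2g,\dots$ satisfy Kalman's rank condition in the dual of $D(A^\infty)$. The same condition is necessary and sufficient for Tikhonov regularization to converge at an algebraic rate for every target. The number of switching points is bounded on bounded sets of targets if and only if the spectral measure of $g$ has finite moments and is determined by them, which is a strictly stronger property. For boundary control, the method yields a continuous target without any algebraic regularization rate.
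\end{abstract}

\section{Introduction}

We ask which actuator profiles $g$ exclude infinitely many switchings, whatever the target $y_\Omega$ may be, in the problem
\begin{equation}\label{E:cost}
\min\ \frac12\int_0^1|y(x,T)-y_\Omega(x)|^2\dd x+\frac\nu2\int_0^T|u(t)|^2\dd t+\mu\int_0^T|u(t)|\dd t,
\end{equation}
where the state solves
\begin{equation}\label{E:state}
\begin{array}{rcll}
y_t-y_{xx}&=&g(x)\,u(t)&\mbox{ in }(0,1)\times(0,T),\\
y_x(0,t)&=&0&\mbox{ in }(0,T),\\
y_x(1,t)+\alpha\,y(1,t)&=&0&\mbox{ in }(0,T),\\
y(x,0)&=&0&\mbox{ in }(0,1),
\end{array}
\end{equation}
and the control obeys
\begin{equation}\label{E:box}
a\le u(t)\le b\quad\mbox{ for a.a. }t\in(0,T).
\end{equation}

The question comes from the work of Tr\"oltzsch and Wachsmuth \cite{TW}. For boundary control, they proved that the optimal control for $\nu=0$ takes only the values $a$, $0$, $b$ and that its switching points cannot accumulate before $t=T$. If the switching function differs from $\pm\mu$ at $t=T$, they obtained finitely many switchings and an algebraic error estimate for $\nu\searrow0$. In their last section they point out that the theory carries over to \eqref{E:state} if all Fourier coefficients of $g$ are nonzero. The hypothesis at $t=T$ concerns the unknown solution. Since the profile in \eqref{E:state} is at our disposal, one may hope to replace it by a hypothesis on $g$.

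For $\mu=\nu=0$ and boundary control, finiteness of the switching set is classical if the distance to the target is measured in the maximum norm \cite{GW}. For the $L^2$-norm, controls with finitely many prescribed switching points were constructed in \cite{Tr23}, and Christof \cite{Ch} found a target in $L^2(0,1)$ with infinitely many. Switching points of time optimal controls for coupled heat equations are counted in \cite{QWY}. Rank conditions for unbounded operators go back to the theory of approximate controllability, where they are sufficient but in general not necessary, see \cite{Fa,Tg}. We are not aware of an earlier characterization of the actuators with finite switching.

Our main result is such a characterization. Let $A=-\partial_x^2$ with the boundary conditions of \eqref{E:state}. Under Assumption \ref{A1} below, the following properties of $g$ are equivalent (Theorems \ref{T:finite} and \ref{T:rate}):
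\begin{itemize}
\item for every target, the optimal control has finitely many switching points;
\item for every target, the $L^1$-error of Tikhonov regularization is $O(\nu^\kappa)$ for some $\kappa>0$;
\item no nonzero $d\in\bigcap_kD(A^k)$ satisfies $\int_0^1g\,A^kd\dd x=0$ for all $k\ge0$.
\end{itemize}
Theorem \ref{T:crit} expresses the last condition by the Fourier coefficients $g_n$. For instance, if $|g_n|=\exp(-n/\log^\beta(n+1))$, it holds exactly for $\beta\le1$. The more obvious candidate, density of the span of $Ag,A^2g,\dots$ in $L^2(0,1)$, is strictly stronger. It characterizes the boundedness of the number of switchings on bounded sets of targets (Theorem \ref{T:uniform}). For the profiles in between, the switching function can have contact of infinite order with the level $\mu$ at $t=T$, and yet it never oscillates there.

On the side of function theory, the closest work is that of Abakumov, Baranov, and Belov \cite{ABB} on the complex zeros of discrete Cauchy transforms. These are the Laplace transforms of our switching functions. They distinguish a strong localization of zeros, equivalent to the density of polynomials, from a weaker one, described by de Branges subspaces of codimension one. We do not use their theorems, but this distinction is the model for our two conditions, for the subspaces in Lemma \ref{L:main}, and for the example in Theorem \ref{T:ex}\,(iv). Theorem \ref{T:crit} adapts an extreme point argument of de Branges \cite{dB}, cf.\ also \cite{BS}. To pass from transforms to sign changes in time, we use one-sided P\'olya frequency functions \cite{HW}, that is, densities of sums of independent exponential random variables.

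\begin{assumption}[Data]\label{A1}{\em
We are given $T>0$, $\alpha>0$, $\mu>0$, $\nu\ge0$, and $a<0<b$. The functions $y_\Omega$ and $g$ belong to the real space $L^2(0,1)$, and $g$ is not orthogonal to any eigenfunction of $A$. This is assumed everywhere, except where Section \ref{S:ext} says otherwise.}
\end{assumption}

\section{Well-posedness and optimality conditions}

\subsection{Fourier expansion}

We write $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. The eigenvalues of $A$ are $\lambda_n=\rho_n^2$, where
\[
\rho_n\tan\rho_n=\alpha,\qquad (n-1)\pi<\rho_n<(n-\tfrac12)\pi,\qquad n\in\N=\{1,2,\dots\}.
\]
The normalized eigenfunctions $v_n$ are positive multiples of $\cos(\rho_nx)$ and are uniformly bounded. For $h\in H$ we put $h_n=(h,v_n)$, so that $g_n\ne0$ for all $n$.

A sequence $(c_n)$, indexed by $\N$ or an infinite subset, is \emph{rapidly decreasing} if $\lambda_n^kc_n\to0$ for all $k$. The space $H_\infty=\bigcap_kD(A^k)$ consists of the functions with rapidly decreasing coefficients. It is a Fr\'echet space with the norms $\|A^kh\|$.

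The final state is
\[
Su:=y(\cdot,T)=\int_0^Te^{-(T-t)A}g\;u(t)\dd t .
\]
For bounded $u$ we have $|(Su)_n|\le\|u\|_\infty|g_n|/\lambda_n$, and hence $Su\in C[0,1]$. Let $U_{ad}\subset L^2(0,T)$ be the set described by \eqref{E:box}. Our problem reads
\[
\tag{$P_\nu$}\min_{u\in U_{ad}}F_\nu(u):=\tfrac12\|Su-y_\Omega\|^2+\tfrac\nu2\|u\|_2^2+\mu\|u\|_1 .
\]

\subsection{The switching function}

With $d\in H$ we associate the function
\[
\sigma_d(s):=(e^{-sA}d,g)=\sum_{n=1}^\infty g_nd_ne^{-\lambda_ns}
\]
of the remaining time $s=T-t$. Then $(d,Su)=\int_0^T\sigma_d(T-t)u(t)\dd t$. The function $\sigma_d$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, and tends to zero at infinity. Thus the solutions of $\sigma_d(s)=\pm\mu$ are isolated in $(0,\infty)$.

Consequently, for almost every $t$ the function
\[
[a,b]\ni v\mapsto\sigma_d(T-t)\,v+\tfrac\nu2v^2+\mu|v|
\]
has exactly one minimizer, which we call $U_\nu[d](t)$. It is nonpositive if $\sigma_d(T-t)>-\mu$ and nonnegative if $\sigma_d(T-t)<\mu$. Moreover,
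\begin{equation}\label{E:U0}
U_0[d](t)=\begin{cases}b&\mbox{if }\sigma_d(T-t)<-\mu,\\0&\mbox{if }|\sigma_d(T-t)|<\mu,\\a&\mbox{if }\sigma_d(T-t)>\mu.\end{cases}
\end{equation}

\begin{lemma}\label{L:opt}
Problem $(P_\nu)$ has a unique solution $u_\nu$. The residual $d_\nu=Su_\nu-y_\Omega$ satisfies $u_\nu=U_\nu[d_\nu]$ and $\|d_\nu\|\le\|y_\Omega\|$. Conversely, any $d\in H$ is the residual for the target
\begin{equation}\label{E:target}
y_\Omega=SU_\nu[d]-d .
\end{equation}
This target is continuous if $d\in H_\infty$.
\end{lemma}
\begin{proof}
Existence follows from convexity and weak compactness. The pointwise form of the variational inequality, cf.\ \cite[Sect.~3]{TW}, says that $u$ is optimal if and only if $u=U_\nu[Su-y_\Omega]$. By strict convexity of the tracking term, all solutions have the same residual, so they coincide. The bound is a consequence of $F_\nu(u_\nu)\le F_\nu(0)$. For the target \eqref{E:target}, the control $U_\nu[d]$ satisfies the optimality condition, and $SU_\nu[d]$ is continuous.
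\end{proof}

Targets are generated from residuals in the same way in \cite{Tr23,Ch}. We write $\bar u=u_0$ and $\bar d=d_0$, and we adopt the notion of switching point from \cite{TW}.

\begin{definition}
A time $t\in(0,T)$ is a switching point of $u_\nu$ if $\sigma_{d_\nu}-\ell$ changes sign at $T-t$ for one of the levels $\ell\in\{-\mu-\nu b,\,-\mu,\,\mu,\,\mu-\nu a\}$.
\end{definition}

By \eqref{E:U0}, the switching points of $\bar u$ are its jumps.

\section{Two rank conditions}

\begin{definition}
The profile $g$ satisfies condition \K{} if
\[
d\in H_\infty\ \mbox{ and }\ (g,A^kd)=0\ \mbox{ for all }k\ge0\quad\Longrightarrow\quad d=0 .
\]
It satisfies condition \Kp{} if $g\in H_\infty$ and the span of $\{A^kg:k\ge1\}$ is dense in $H$.
\end{definition}

Condition \K{} means that $g,Ag,A^2g,\dots$ span a weak$^*$ dense subspace of the dual of $H_\infty$. It is implied by \Kp{}.

Condition \Kp{} holds if and only if the measure $m_g=\sum_ng_n^2\delta_{\lambda_n}$ has finite moments and is the only positive measure on $\R$ with these moments. Indeed, by a theorem of M.~Riesz (see \cite{BC}), a measure $m$ with finite moments is determined by them if and only if the polynomials are dense in $L^2((1+\lambda^2)\dd m)$. On the support of $m_g$, the weights $1+\lambda^2$ and $\lambda^2$ are comparable, and $p\mapsto\sum_n\lambda_np(\lambda_n)g_nv_n$ is unitary from $L^2(\lambda^2\dd m_g)$ onto $H$.

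\subsection{A criterion in terms of Fourier coefficients}

For a summable sequence $c$, let
\[
\Ca[c](z):=\sum_n\frac{c_n}{\lambda_n+z}.
\]
This is a meromorphic function. Its poles are simple and lie at the points $-\lambda_n$ with $c_n\neq0$.

\begin{lemma}\label{L:krein}
Let $c\ne0$ and $c'$ be real summable sequences, and let $\Phi$ be entire with $\Phi\,\Ca[c]=\Ca[c']$ or $\Phi\,\Ca[c]=1$. Then $\Phi$ has order at most $1/2$. In particular, if $\Phi(0)\neq0$, its zeros $z_j$ satisfy $\sum_j|z_j|^{-1}<\infty$, and $\Phi(z)=\Phi(0)\prod_j(1-z/z_j)$.
\end{lemma}
\begin{proof}
A function is of bounded type in a half plane if it is a quotient of two bounded holomorphic functions there. These functions form a field, which contains all holomorphic functions with positive real part. If $0\ne c\ge0$, then
\[
w\,\Ca[c](w^2)=\sum_n\frac{c_n}{w+\lambda_n/w}
\]
has positive real part for $\Re w>0$. Splitting $c$ and $c'$ into positive and negative parts, we see that $\Phi(w^2)$ is of bounded type for $\Re w>0$ and, being even, for $\Re w<0$. By Krein's theorem \cite[Lecture~16]{Le}, an entire function of bounded type in two complementary half planes is of exponential type. Thus $|\Phi(z)|\le C\exp(C|z|^{1/2})$, and Hadamard's factorization theorem applies.
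\end{proof}

For an infinite set $J\subset\N$ and $n\in J$ we define
\[
B_J(z):=\prod_{m\in J}\Big(1+\frac z{\lambda_m}\Big),\qquad
\Pi_n(J):=\prod_{m\in J\setminus\{n\}}\Big|1-\frac{\lambda_n}{\lambda_m}\Big|=\lambda_n|B_J'(-\lambda_n)| .
\]

\begin{lemma}\label{L:pf}
Let $(1/\Pi_n(J))_{n\in J}$ be rapidly decreasing. Put $c_n=1/B_J'(-\lambda_n)$ for $n\in J$ and $c_n=0$ otherwise. Then
\begin{equation}\label{E:pf}
\Ca[c]=\frac1{B_J}\qquad\mbox{and}\qquad\sum_nc_n\lambda_n^k=0\quad\mbox{for all }k\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The function $E=1/B_J-\Ca[c]$ is entire, and $|B_J(z)E(z)|\le1+CB_J(|z|)$. Since $B_J$ has order less than one, the same is true of $B_JE$ and of $E$. Moreover, $E$ tends to zero along the imaginary axis. The theorems of Phragm\'en--Lindel\"of and Liouville give $E=0$. As $z\to+\infty$, the function $1/B_J(z)$ decays faster than any power. Hence all coefficients of the asymptotic expansion $\Ca[c](z)\sim\sum_k(-1)^kz^{-k-1}\sum_nc_n\lambda_n^k$ vanish.
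\end{proof}

\begin{definition}
An infinite set $J\subset\N$ is exceptional for $g$ if the sequence $\big(1/(g_n\Pi_n(J))\big)_{n\in J}$ is rapidly decreasing.
\end{definition}

\begin{theorem}\label{T:crit}
Condition \K{} holds if and only if no set is exceptional for $g$.
\end{theorem}
\begin{proof}
Let $J$ be exceptional. Since $(g_n)$ is bounded, Lemma \ref{L:pf} applies, and $d_n=c_n/g_n$ defines an element of $H_\infty$ that violates \K{}.

Conversely, let $d\ne0$ violate \K{}. The positive sequence $r_n=n^2|d_n|+e^{-\lambda_n}$ is rapidly decreasing. Therefore the symmetric convex set
\[
\mathcal K=\Big\{\xi\in\ell^1:\ \sum_n|\xi_n|\le1,\quad\sum_ng_nr_n\xi_n\lambda_n^k=0\ \mbox{ for all }k\ge0\Big\}
\]
of real sequences is weak$^*$ compact. It contains a nonzero multiple of $(d_n/r_n)$. By the Krein--Milman theorem it has an extreme point $\xi$, and necessarily $\sum_n|\xi_n|=1$. Put $c_n=g_nr_n\xi_n$ and $J=\{n:\xi_n\ne0\}$. The set $J$ is infinite, because Vandermonde matrices are regular.

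We claim that $\Ca[c]$ has no zeros. Suppose $\Ca[c](w)=0$. Since $(\lambda^k-(-w)^k)/(\lambda+w)$ is a polynomial in $\lambda$, we get
\[
\sum_{n\in J}\frac{c_n\lambda_n^k}{\lambda_n+w}=0\quad\mbox{ for all }k\ge0 .
\]
The numbers $\Re\,(\lambda_n+w)^{-1}$, $n\in J$, tend to zero and are eventually positive, so they are not all equal. Subtracting a suitable constant, we obtain a bounded sequence $(\theta_n)_{n\in J}\ne0$ with $\sum_J\theta_n|\xi_n|=0$ and $\sum_J\theta_nc_n\lambda_n^k=0$ for all $k$. Then both sequences $(\xi_n(1\pm\varepsilon\theta_n))$ lie in $\mathcal K$ for small $\varepsilon>0$. This contradicts extremality.

Thus $1/\Ca[c]$ is entire, with simple zeros precisely at $-\lambda_n$, $n\in J$. By Lemma \ref{L:krein}, it equals $\kappa B_J$ with a constant $\kappa\neq0$. A comparison of residues yields $1/(|g_n|\Pi_n(J))=|\kappa|\,r_n|\xi_n|/\lambda_n$. Hence $J$ is exceptional.
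\end{proof}

We call an infinite set $J$ \emph{lacunary} if $\lambda_n\ge2\lambda_m$ for all $m<n$ in $J$. In this case, the factors of $\Pi_n(J)$ with $m<n$ are at least $1$, and the product of those with $m>n$ is at least $\gamma:=\prod_{j\ge1}(1-2^{-j})>0$. Hence
\begin{equation}\label{E:lac}
\Pi_n(J)\ge\gamma\prod_{m\in J,\ m\le N}\Big(\frac{\lambda_n}{\lambda_m}-1\Big)\qquad\mbox{for all }n\in J,\ n>N .
\end{equation}
Since $N$ is arbitrary, $(1/\Pi_n(J))_{n\in J}$ is rapidly decreasing.

\begin{corollary}\label{C:smooth}
If $g$ satisfies \K{}, then $g\in H_\infty$, and $Ag$ satisfies \K{} as well.
\end{corollary}
\begin{proof}
If $g\notin H_\infty$, there is $k$ such that $|g_n|\ge\lambda_n^{-k}$ for infinitely many $n$. A lacunary set of such indices is exceptional; compare \cite[Prop.~3.1]{ABB}. The second claim holds because $g$ and $Ag$ have the same exceptional sets.
\end{proof}

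\subsection{Examples}

\begin{theorem}\label{T:ex}
\begin{enumerate}
\item If $g\notin H_\infty$, or if $g$ vanishes on a nonempty open interval, then \K{} fails.
\item If $|g_n|\ge e^{-\omega(n)}$ for all $n$, where $\omega$ is positive and nondecreasing with $\int_1^\infty\omega(r)r^{-2}\dd r<\infty$, then \K{} fails.
\item If $g\in H_\infty$ and $\sum_{k\ge1}\|A^kg\|^{-1/(2k)}=\infty$, then \Kp{} holds.
\item Let $I=\{2,4,8,\dots\}$, and put $g_n=\lambda_n^2/\Pi_n(I)$ for $n\in I$ and $g_n=e^{-\lambda_n}$ for $n\notin I$. Then \K{} holds and \Kp{} fails.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first case is Corollary \ref{C:smooth}. In the second, take a test function $d\ne0$ supported in the interval.

(ii) We use a classical fact, see \cite[Ch.~IV]{Ko}: if $\tilde\omega\ge0$ is nondecreasing and $\int_1^\infty\tilde\omega(r)r^{-2}\dd r<\infty$, then every interval supports a real continuous function $\chi\ne0$ with Fourier transform $O(e^{-\tilde\omega(|r|)})$. We choose $\tilde\omega(r)=\omega(r+1)+\sqrt r$ and the interval $[\frac14,\frac34]$. Then $\chi\in H_\infty$, and $|\chi_n|\le C|g_n|e^{-\sqrt{\rho_n}}$ because $n\le\rho_n+1$. So $d_n=\chi_nv_n(0)/g_n$ defines $d\in H_\infty\setminus\{0\}$, and $(g,A^kd)=(A^k\chi)(0)=0$ for all $k\ge0$.

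(iii) Let $d$ be orthogonal to $A^kg$ for all $k\ge1$, and put $w(x)=\sum_ng_nd_n\cos(\rho_nx)$. All derivatives of $w$ of positive order vanish at $0$, and $|w^{(j)}|\le\|d\|M_j$ with $M_j=\|A^{j/2}g\|$. The sequence $(M_j)$ is logarithmically convex, and $\sum_jM_j^{-1/j}=\infty$. By the Denjoy--Carleman theorem \cite[Ch.~IV]{Ko}, $w$ is constant. From $w''=0$ and the orthogonality of the cosines we get $d=0$.

(iv) The set $I$ is lacunary, so $g\in H_\infty$. Let $c$ be the sequence of Lemma \ref{L:pf} for $J=I$. Then $|c_n/g_n|\le1/\lambda_n$. These quotients are therefore the coefficients of a nonzero element of $H$ that is orthogonal to all $A^kg$, $k\ge0$. Hence \Kp{} fails.

To verify \K{}, let $d\in H_\infty$ satisfy
\begin{equation}\label{E:ann}
\sum_ng_nd_n\,p(\lambda_n)=0\quad\mbox{ for all polynomials }p .
\end{equation}
The polynomials $E_N(\lambda)=\prod_{m\in I,\,m\le N}(1-\lambda/\lambda_m)$ converge to $E(\lambda)=B_I(-\lambda)$. For $n\in I$, the number $|g_nE_N(\lambda_n)|$ is zero if $n\le N$, and at most $\lambda_n^2/\gamma$ if $n>N$, by \eqref{E:lac}. For $n\notin I$, we have $|E_N(\lambda_n)|\le B_I(\lambda_n)\le Ce^{\lambda_n/2}$. We insert $p=\lambda^kE_N$ in \eqref{E:ann} and let $N\to\infty$. This shows that the Dirichlet series
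\[
\sum_{n\notin I}d_nE(\lambda_n)e^{-\lambda_ns},\qquad\Re s>\tfrac12,
\]
vanishes at $s=1$ with all derivatives. It follows that $d_n=0$ for $n\notin I$. For $m\in I$, the choice $p=E_N/(\lambda-\lambda_m)$ now gives $g_md_mE'(\lambda_m)=0$ in the limit. Thus $d=0$.
\end{proof}

For $|g_n|=\exp(-n/\log^\beta(n+1))$, part (ii) shows that \K{} fails if $\beta>1$. If $\beta\le1$, then $\|A^kg\|^{1/(2k)}=O(k\log k)$, and \Kp{} holds by part (iii).

\section{The number of switching points}

\subsection{The case where \K{} holds}

The following lemma is the central step. Under \K{} alone, all derivatives of $\sigma_d$ may vanish at $s=0$, as Theorem \ref{T:ex}\,(iv) and its proof show. Instead of a Taylor expansion, we use a factorization of $\sigma_d$ into a positive measure and a function that does not vanish at $s=0$.

\begin{lemma}\label{L:main}
Assume \K{} and let $d\in H\setminus\{0\}$. Then there is $\delta>0$ such that $\sigma_d$ has no zero in $(0,\delta)$.
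\end{lemma}
\begin{proof}
We work in the complexification of $H$, with the inner product linear in its first argument. For an element $x$, let $\hat\sigma_x=\Ca[(g_nx_n)]$. This is the Laplace transform of $\sigma_x$, and it has a pole at $-\lambda_n$ exactly if $x_n\ne0$. If $w\in\mathbb C$ and $\hat\sigma_x(w)=0$, we can therefore define
\[
R_wx:=\sum_{n:\,x_n\ne0}\frac{x_n}{\lambda_n+w}\,v_n\in D(A).
\]
Direct computation gives
\begin{equation}\label{E:Rw}
(R_wx,g)=0,\qquad AR_wx=x-wR_wx,\qquad\hat\sigma_{R_wx}(z)=\frac{\hat\sigma_x(z)}{w-z}.
\end{equation}
We call a closed subspace \emph{divisible} if it contains $R_wx$ whenever it contains $x$ and $\hat\sigma_x(w)=0$. Let $X$ be the intersection of all divisible subspaces containing $d$. It is divisible and, as $d$ is real, invariant under conjugation. Put
\[
D:=\{x\in X\cap D(A):\ (x,g)=0,\ Ax\in X\},
\]
and let $X'$ be the closure of $D$. By \eqref{E:Rw},
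\begin{equation}\label{E:inD}
x\in X,\quad\hat\sigma_x(w)=0\quad\Longrightarrow\quad R_wx\in D .
\end{equation}
In particular, $X'$ is divisible. It is also invariant under conjugation.

(a) \emph{We show that $X'\ne X$.} Suppose that $D$ is dense in $X$. The spaces
\[
Z_k=\{x\in X:\ (A^{-j}x,g)=0\ \mbox{ for }1\le j\le k\},\qquad Z_0=X,
\]
are closed and of finite codimension in $X$. Hence $D\cap Z_k$ is dense in $Z_k$. By the definition of $D$, the operator $A$ maps $D\cap Z_k$ into $Z_{k+1}$.

Starting with $x^0=d$, we construct elements $x^k\in A^{-k}Z_k$. Given $x^k$, we approximate $A^kx^k$ by some $\tilde x\in D\cap Z_k$ and set $x^{k+1}=A^{-k}\tilde x\in A^{-k-1}Z_{k+1}$. If the approximation is good enough, then
\[
\|A^j(x^{k+1}-x^k)\|\le2^{-k-2}\|d\|\qquad\mbox{for }0\le j\le k .
\]
For each $j$, the sequence $(x^k)_{k\ge j}$ converges in $D(A^j)$. Its limit $x^\infty$ thus lies in all $D(A^j)$, and it is nonzero because $\|x^\infty-d\|\le\|d\|/2$. Since $(A^jx^k,g)=0$ for $k>j$, we have $(A^jx^\infty,g)=0$ for all $j\ge0$. The real or the imaginary part of $x^\infty$ contradicts \K{}.

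Because $X$ is the smallest divisible subspace containing $d$, we conclude that $d\notin X'$. Let $h\in X$ be the component of $d$ orthogonal to $X'$. Then $h$ is real, and $(d,h)=\|h\|^2>0$.

(b) \emph{We compare the profiles $g$ and $h$ on $X$.} Put $G_x=\Ca[(h_nx_n)]$. If $x\in X$ and $\hat\sigma_x(w)=0$, then $G_x(w)=(R_wx,h)=0$ by \eqref{E:inD}. Given $x,x'\in X$ and $w\notin\{-\lambda_n:n\in\N\}$, we apply this to $\hat\sigma_{x'}(w)x-\hat\sigma_x(w)x'$ and find $\hat\sigma_{x'}G_x=\hat\sigma_xG_{x'}$. Hence there is a single meromorphic function $\Phi$ with
\begin{equation}\label{E:Phi}
G_x=\Phi\,\hat\sigma_x\qquad\mbox{for all }x\in X .
\end{equation}

This function is entire. Indeed, let $w\in\mathbb C$. Applying $R_w$ to $d$ as often as necessary, we obtain by \eqref{E:Rw} an element $x\in X$ such that $w$ is not a zero of $\hat\sigma_x$. Every pole of $G_x$ is simple and is also a pole of $\hat\sigma_x$. Thus $\Phi=G_x/\hat\sigma_x$ is holomorphic at $w$.

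The function $G_h(z)=\sum_nh_n^2/(\lambda_n+z)$ has no zeros outside $(-\infty,-\lambda_1]$, and $\hat\sigma_h$ has no poles there. By \eqref{E:Phi} with $x=h$, all zeros of $\Phi$ are real and negative. Lemma \ref{L:krein} now yields
\[
\Phi(z)=\Phi(0)\prod_j\Big(1+\frac z{\gamma_j}\Big),\qquad\Phi(0)\ne0,\quad\gamma_j>0,\quad\sum_j\frac1{\gamma_j}<\infty ,
\]
where the product may be finite or empty.

(c) \emph{We return to the time variable.} The function $\Phi(0)/\Phi$ is the Laplace transform of a probability measure $P$ on $[0,\infty)$, namely the law of a sum of independent exponential variables with means $1/\gamma_j$. This measure is absolutely continuous or equal to $\delta_0$. Further, $G_d$ is the Laplace transform of the bounded continuous function $\psi(s)=(e^{-sA}d,h)$. From \eqref{E:Phi} with $x=d$ we infer
\begin{equation}\label{E:conv}
\Phi(0)\,\sigma_d(s)=\int_{[0,s]}\psi(s-r)\dd P(r)\qquad\mbox{for all }s>0,
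\end{equation}
since both sides are continuous. We have $P([0,s])>0$ for every $s>0$. Otherwise the analytic function $\sigma_d$ would vanish identically, which is impossible for $d\neq0$. Finally, $\psi(0)=\|h\|^2>0$, so $\psi$ is positive on some interval $[0,\delta]$. For $0<s<\delta$, the right-hand side of \eqref{E:conv} is positive.
\end{proof}

\begin{corollary}\label{C:levels}
Assume \K{}, and let $d\in H\setminus\{0\}$ and $\ell\in\R$. Then the equation $\sigma_d(s)=\ell$ has finitely many solutions in $[0,T]$.
\end{corollary}
\begin{proof}
By Corollary \ref{C:smooth}, Lemma \ref{L:main} applies to the profile $Ag$. Hence $\sigma_d'(s)=-(e^{-sA}d,Ag)$ has no zero in some interval $(0,\delta)$. Thus $\sigma_d$ is strictly monotone on $[0,\delta]$, and it is analytic and nonconstant on $(0,\infty)$.
\end{proof}

\subsection{The case where \K{} fails}

Let $J$ be exceptional, let $B=B_J$, and let $c$ be as in Lemma \ref{L:pf}. We put
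\[
d^*:=\mu\sum_{n\in J}\frac{c_n}{\lambda_ng_n}\,v_n\in H_\infty,\qquad f(s):=1-\sum_{n\in J}\frac{c_n}{\lambda_n}e^{-\lambda_ns}\quad(s\ge0).
\]
By \eqref{E:pf}, $f$ vanishes at $s=0$ with all derivatives, and its Laplace transform is $1/(zB(z))$. We extend $f$ by zero to a smooth function on $\R$. If $p$ is a real polynomial with $p(0)=1$, then
\begin{equation}\label{E:pd}
\sigma_{p(-A)d^*}-\mu=-\mu\,p(\partial)f ,
\end{equation}
where $\partial$ denotes differentiation. Let $M$ be the closure in $H_\infty$ of the set of all these elements $p(-A)d^*$. It is a complete metric space, and $\sigma_d(0)=\mu$ for all $d\in M$.

We show that small perturbations within $M$ create arbitrarily large clusters of switching points.

\begin{lemma}\label{L:cluster}
Let $O\subset M$ be nonempty and relatively open, and let $-1<x_1<\dots<x_k<1$. There are $s_0\in(0,T)$ and $C>0$ such that, for all sufficiently small $\eta>0$, some $d^\eta\in O$ satisfies
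\begin{equation}\label{E:cluster}
\sigma_{d^\eta}(s)-\mu=\omega_\eta(s)\prod_{i=1}^k(s-s_0-\eta x_i)\qquad\mbox{for }|s-s_0|\le\eta,
\end{equation}
with a continuous function $\omega_\eta$ such that $0<|\omega_\eta|\le C$.
\end{lemma}
\begin{proof}
We fix $p$ with $p(0)=1$ and $p(-A)d^*\in O$.

(a) \emph{A Gaussian limit.} Put $\lambda_0=0$ and $J_0=J\cup\{0\}$. For $R>0$, let
\[
s_R=\sum_{n\in J_0}\frac1{R+\lambda_n},\qquad\tau^2=\sum_{n\in J_0}\frac1{(R+\lambda_n)^2},\qquad\theta_n=\frac1{\tau(R+\lambda_n)},
\]
where $\tau>0$. As $R\to\infty$, we have $s_R\to0$ and, since $J$ is infinite, $\tau R\to\infty$. Thus $\sum_n\theta_n^2=1$ and $\max_n\theta_n\to0$. For large $R$, define
\[
\Gamma_R(x)=\frac{\tau RB(R)}{p(R)}\;e^{-Rs}\,(p(\partial)f)(s),\qquad s=s_R+\tau x .
\]
From the Laplace transform of $f$ we obtain
\[
\int_\R\Gamma_R(x)e^{-i\xi x}\dd x=\frac{p(R+i\xi/\tau)}{p(R)}\prod_{n\in J_0}\frac{e^{i\xi\theta_n}}{1+i\xi\theta_n}.
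\]
The first factor tends to $1$ and is bounded by $(1+|\xi|)^{\deg p}$ for large $R$. The product tends to $e^{-\xi^2/2}$. If $\max_n\theta_n^2\le1/N$, Bernoulli's inequality gives $1+\xi^2\theta_n^2\ge(1+\xi^2/N)^{N\theta_n^2}$, so the modulus of the product is at most $(1+\xi^2/N)^{-N/2}$. Here $N$ can be taken arbitrarily large. By Fourier inversion and dominated convergence, $\Gamma_R$ tends to $\Gamma(x)=(2\pi)^{-1/2}e^{-x^2/2}$ uniformly, together with each derivative.

(b) \emph{A zero of order $k$.} The map $q\mapsto(q(\partial)\Gamma)/\Gamma$ is a linear bijection of the polynomials that preserves the degree. Hence the matrix $(\Gamma^{(i+j)}(0))_{0\le i,j<k}$ is regular. There is thus exactly one monic $q_\infty$ of degree $k$ for which $q_\infty(\partial)\Gamma$ vanishes to order at least $k$ at $0$, and $q_\infty(\partial)\Gamma=(-x)^k\Gamma$. By (a), for large $R$ the matrix $(\Gamma_R^{(i+j)}(0))_{0\le i,j<k}$ is regular too, and there are monic polynomials $q_R\to q_\infty$ of degree $k$ such that $q_R(\partial)\Gamma_R$ has a zero of exact order $k$ at $0$.

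For a real monic $q$ of degree $k$ with $q(-\tau R)\neq0$, put
\[
Q(z)=\frac{q(\tau(z-R))}{q(-\tau R)},\qquad d[q]=(Qp)(-A)d^*\in M .
\]
By \eqref{E:pd},
\begin{equation}\label{E:dq}
\sigma_{d[q]}(s)-\mu=\kappa\,e^{Rs}\,(q(\partial)\Gamma_R)\Big(\frac{s-s_R}\tau\Big)
\end{equation}
with a constant $\kappa=\kappa(q,R)\ne0$. For $q=q_R$, the zeros of $q(\tau(z-R))$ are $R+O(1/\tau)=R(1+o(1))$. So $Q$ is well defined for large $R$ and tends to $1$ coefficientwise. Consequently, $d[q_R]\to p(-A)d^*$ in $H_\infty$. We fix $R$ so large that $d[q_R]\in O$ and $s_0:=s_R<T$.

(c) \emph{Splitting the zero.} We require that $q(\partial)\Gamma_R$ vanish at the points $\eta x_i/\tau$. Written with divided differences, this is a linear system for the $k$ lower coefficients of $q$. As $\eta\to0$, it converges to the regular system that determines $q_R$. Hence it has a solution $q^\eta$ for small $\eta$, and $q^\eta\to q_R$. Then $d^\eta:=d[q^\eta]$ tends to $d[q_R]$ and lies in $O$ for small $\eta$.

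By \eqref{E:dq}, $\sigma_{d^\eta}-\mu$ vanishes at the points $s_0+\eta x_i$, so \eqref{E:cluster} defines a continuous function $\omega_\eta$. The remainder formula of polynomial interpolation gives $\omega_\eta(s)=\sigma_{d^\eta}^{(k)}(s')/k!$ for some $s'$ with $|s'-s_0|\le\eta$. These values converge uniformly to $\sigma_{d[q_R]}^{(k)}(s_0)/k!\ne0$.
\end{proof}

\subsection{Finite and uniformly finite switching}

\begin{theorem}[Finite switching principle]\label{T:finite}
Let $\nu\ge0$.
\begin{enumerate}
\item If \K{} holds, then $u_\nu$ has finitely many switching points for every $y_\Omega\in H$.
\item If \K{} fails, then $u_\nu$ has infinitely many switching points for some $y_\Omega\in C[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $d_\nu=0$, there is no switching point. Otherwise we apply Corollary \ref{C:levels}.

(ii) Let $V_k$ be the set of all $d\in M$ such that $\sigma_d-\mu$ takes nonzero values of alternating sign at some $k+1$ increasing points of $(0,T)$. It is open in $M$, and it is dense by Lemma \ref{L:cluster}. Baire's theorem provides $d\in\bigcap_kV_k$, and the target \eqref{E:target} has the desired property.
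\end{proof}

In the next result it is essential that $\mu>0$ keeps the switching levels away from zero.

\begin{theorem}\label{T:uniform}
\begin{enumerate}
\item If \Kp{} holds, then for each $r>0$ there is $N$ such that $u_\nu$ has at most $N$ switching points whenever $\|y_\Omega\|\le r$ and $\nu\ge0$.
\item If \Kp{} fails, then for each $\nu\ge0$ the number of switching points of $u_\nu$ has no finite upper bound on some bounded set of targets in $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose not. By Lemma \ref{L:opt}, there are $d^j$ with $\|d^j\|\le r$ and levels $|\ell_j|\ge\mu$ such that $\sigma_{d^j}-\ell_j$ has at least $j$ zeros in $[0,T]$. In particular, $|\ell_j|\le r\|g\|$. Along a subsequence, $d^j\rightharpoonup d$ and $\ell_j\to\ell\ne0$. The sets $\{e^{-sA}A^kg:0\le s\le T\}$ are compact in $H$, hence $\sigma_{d^j}\to\sigma_d$ in $C^k[0,T]$ for all $k$.

By compactness, there is $s_*\in[0,T]$ in each neighborhood of which the number of zeros is unbounded as $j\to\infty$. Rolle's theorem shows that $\sigma_d-\ell$ vanishes at $s_*$ with all derivatives. So $e^{-s_*A}d$ is orthogonal to $A^kg$ for all $k\ge1$. Condition \Kp{} gives $d=0$ and then $\ell=0$, a contradiction.

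(ii) In view of Theorem \ref{T:finite}, we may assume \K{}. Then $g\in H_\infty$, and some $d\ne0$ is orthogonal to all $A^kg$, $k\ge1$. Up to sign, the numbers $(g,A^{-j}d)$, $j\ge1$, are the Taylor coefficients at $0$ of the nonzero function $\Ca[(g_nd_n)]$. Hence there is a smallest $j\ge0$ with $(g,A^{-j}d)\ne0$. Replacing $d$ by a multiple of $A^{-j}d$, we achieve that $\sigma_d-\mu$ vanishes at $s=0$ with all derivatives.

Let $N\in\N$ and $0<\eta\le1$. By solving a Vandermonde system, we find $h^\eta$ in the span of $v_1,\dots,v_{N+1}$, bounded uniformly in $\eta$, with
\[
\sigma_{h^\eta}(s)=\prod_{i=1}^N(s-i\eta)+O(s^{N+1})
\]
uniformly in $\eta$. Fix $\varepsilon>0$ such that $\|\varepsilon h^\eta\|\le1$ for all $\eta$. As $\eta\to0$,
\[
\eta^{-N}\big(\sigma_{d+\varepsilon h^\eta}(\eta x)-\mu\big)\to\varepsilon\prod_{i=1}^N(x-i)\qquad\mbox{for all }x\ge0 .
\]
For small $\eta$, the residual $d+\varepsilon h^\eta$ therefore produces at least $N$ switching points. The norm of its target \eqref{E:target} is at most $\|d\|+1+\sup_{u\in U_{ad}}\|Su\|$, independently of $N$.
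\end{proof}

For the profile of Theorem \ref{T:ex}\,(iv), every optimal control thus switches finitely often, although the number of switchings is unbounded on some ball of targets.

\section{The limit $\nu\to0$}

In \cite{TW}, the estimate $\|u_\nu-\bar u\|_1\le c\,\nu^{1/n}$ is proved for $\bar d\neq0$ and $|\sigma_{\bar d}(0)|\ne\mu$. Here $n$ is the largest multiplicity of a solution of $|\sigma_{\bar d}|=\mu$ in $[0,T]$. We now determine the profiles for which an algebraic rate holds without a hypothesis on the solution.

For $u\in U_{ad}$ we have
\begin{equation}\label{E:expand}
F_0(u)-F_0(\bar u)=\int_0^T\big[\sigma_{\bar d}(T-t)(u-\bar u)+\mu(|u|-|\bar u|)\big]\dd t+\tfrac12\|S(u-\bar u)\|^2,
\end{equation}
and the integrand is nonnegative. The control bounds imply
\begin{equation}\label{E:norms}
\|\bar u\|_2^2-\|u_\nu\|_2^2\le2(b-a)\|u_\nu-\bar u\|_1 .
\end{equation}
Together with $F_\nu(u_\nu)\le F_\nu(\bar u)$, these relations give the well-known estimate
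\begin{equation}\label{E:basic}
\|d_\nu-\bar d\|^2=\|S(u_\nu-\bar u)\|^2\le2(b-a)\,\nu\,\|u_\nu-\bar u\|_1 .
\end{equation}
Part (i) of the next theorem combines Corollary \ref{C:levels} with two known devices, a projected source condition \cite{CK} and the level set argument of \cite{WW}.

\begin{theorem}\label{T:rate}
\begin{enumerate}
\item If \K{} holds, then for every $y_\Omega\in H$ there is $c>0$ such that
\[
\|u_\nu-\bar u\|_1\le c\,\nu^{1/3}\qquad\mbox{for all }\nu>0 .
\]
\item If \K{} fails, then there is $y_\Omega\in C[0,1]$ such that $\sigma_{\bar d}(0)=\mu$ and
\[
\limsup_{\nu\searrow0}\ \nu^{-\kappa}\,\|u_\nu-\bar u\|_1=\infty\qquad\mbox{for all }\kappa>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) It suffices to consider small $\nu$. If $\bar d=0$, then $\bar u=0$, $y_\Omega=0$, and $u_\nu=0$. Let $\bar d\ne0$, and put $\sigma=\sigma_{\bar d}$ and $\vartheta=\sigma(\sigma^2-\mu^2)$. By \eqref{E:basic}, we have $|\sigma_{d_\nu}-\sigma|<\mu$ on $[0,T]$ for small $\nu$. Then $u_\nu(t)\le0$ where $\sigma(T-t)>0$, and $u_\nu(t)\ge0$ where $\sigma(T-t)<0$. Going through the cases of \eqref{E:U0}, we find
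\[
\vartheta(T-t)\,(u_\nu(t)-\bar u(t))\ge0\qquad\mbox{for a.a. }t .
\]

By Corollary \ref{C:levels}, $\vartheta$ has finitely many zeros in $[0,T]$. Let $N$ be the number of its sign changes in $(0,T)$. We choose $h\ne0$ in the span of $v_1,\dots,v_{N+1}$ such that $\sigma_h$ vanishes at these $N$ points. A nontrivial sum of $N+1$ real exponentials has at most $N$ real zeros, counted with multiplicity. So the zeros of $\sigma_h$ are simple, and there are no others. After a change of sign of $h$ if necessary, $\sigma_h\vartheta\ge0$ on $[0,T]$. Moreover, the set $\{s\in[0,T]:|\sigma_h(s)|<\varepsilon\}$ has measure at most $C\varepsilon$ for all $\varepsilon>0$. Hence
\[
(h,S(u_\nu-\bar u))=\int_0^T|\sigma_h(T-t)|\,|u_\nu-\bar u|\dd t\ge\varepsilon\big(\|u_\nu-\bar u\|_1-C(b-a)\varepsilon\big).
\]
We maximize with respect to $\varepsilon$ and use \eqref{E:basic}. This gives $\|u_\nu-\bar u\|_1^2\le C'(\nu\|u_\nu-\bar u\|_1)^{1/2}$, which is the claim.

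(ii) For $d\in M$, consider the target $SU_0[d]-d$. It has $\bar d=d$ and $\bar u=U_0[d]$. Let $\varepsilon_\nu(d)=\|u_\nu-\bar u\|_1$ be the associated error. The map $d\mapsto U_0[d]$ is continuous into $L^2(0,T)$, by dominated convergence and because $|\sigma_d|\neq\mu$ almost everywhere. For fixed $\nu>0$, strong convexity shows that $u_\nu$ depends continuously on the target. Therefore the sets
\[
W_j=\{d\in M:\ \varepsilon_\nu(d)>\nu^{1/j}\ \mbox{ for some }\nu\in(0,1/j)\},\qquad j\in\N,
\]
are open in $M$. Any element of $\bigcap_jW_j$ proves the assertion. By Baire's theorem, it remains to show that each $W_j$ meets each nonempty open set $O\subset M$.

Let $k=2j+1$, and let $L_k$ be the Legendre polynomial of degree $k$, so that $|L_k|\le1$ on $[-1,1]$. We apply Lemma \ref{L:cluster} with the zeros of $L_k$ as $x_i$ and take $d=d^\eta$. Below, $\eta$ is small, and the constants do not depend on it. Define
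\[
v(T-s)=\pm\frac{|a|}2\,L_k\Big(\frac{s-s_0}\eta\Big)\quad\mbox{ for }|s-s_0|\le\eta,
\]
and $v=0$ elsewhere. By \eqref{E:cluster}, the sign can be chosen such that $v(T-s)$ has the sign of $\sigma_d(s)-\mu$ on this interval, and $|\sigma_d-\mu|\le C\eta^k<\mu$ there. Thus $\bar u=a$ where $v>0$, and $\bar u=0$ where $v<0$. In both cases $a\le\bar u+v\le0$. Hence $\bar u+v\in U_{ad}$ and $|\bar u+v|-|\bar u|=-v$.

The function $v$ is orthogonal to all polynomials of degree less than $k$. A Taylor expansion of $s\mapsto e^{-sA}g$ at $s_0>0$ yields $\|Sv\|\le C\eta^{k+1}$. From \eqref{E:expand} we obtain
\[
F_0(\bar u+v)-F_0(\bar u)=\int_0^T(\sigma_d(T-t)-\mu)\,v(t)\dd t+\tfrac12\|Sv\|^2\le C\eta^{k+1}.
\]
Since $v$ has mean value zero and $|v|\le|a|/2$,
\[
\|\bar u+v\|_2^2-\|\bar u\|_2^2=-|a|\,\|v\|_1+\|v\|_2^2\le-\tfrac{|a|}2\|v\|_1=-c\,\eta
\]
with $c>0$. The optimality of $\bar u$ and $u_\nu$ now gives
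\[
F_0(\bar u)+\tfrac\nu2\|u_\nu\|_2^2\le F_\nu(u_\nu)\le F_\nu(\bar u+v)\le F_0(\bar u)+C\eta^{k+1}+\tfrac\nu2\big(\|\bar u\|_2^2-c\,\eta\big).
\]
We choose $\nu=\eta^{k-1}=\eta^{2j}$ and conclude from \eqref{E:norms} that
\[
2(b-a)\,\varepsilon_\nu(d^\eta)\ge c\,\eta-2C\eta^2 .
\]
For small $\eta$, this implies $\varepsilon_\nu(d^\eta)>\eta^2=\nu^{1/j}$, and therefore $d^\eta\in W_j\cap O$.
\end{proof}

\section{Extensions}\label{S:ext}

(i) \emph{Boundary control.} In the main problem of \cite{TW}, the control acts through $y_x(1,t)+\alpha y(1,t)=u(t)$. For $\alpha>0$, the Fourier series of $Su$ and $\sigma_d$ are then the above ones with $g_n=v_n(1)$, and $\sigma_{\bar d}(T-t)$ is the trace $\bar\varphi(1,t)$ of the adjoint state. The numbers $|v_n(1)|$ are bounded and bounded away from zero, so every lacunary set is exceptional.

Given an exceptional set, Lemma \ref{L:cluster} and the proofs of Theorems \ref{T:finite}\,(ii) and \ref{T:rate}\,(ii) need only the boundedness of $(g_n)$. Indeed, this makes $S:L^2(0,T)\to H$ continuous, $Su$ a continuous function for bounded $u$, $\sigma_d$ smooth on $[0,\infty)$ for $d\in H_\infty$, and $s\mapsto\sum_ng_ne^{-\lambda_ns}v_n$ smooth for $s>0$. Hence there is a continuous target with $\bar d\ne0$ and $\bar\varphi(1,T)=\mu$ for which $\|u_\nu-\bar u\|_1$ is not $O(\nu^\kappa)$ for any $\kappa>0$. In the error estimate of \cite[Sect.~4]{TW}, the hypothesis $|\bar\varphi(1,T)|\ne\mu$ thus cannot simply be dropped.

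(ii) \emph{No sparsity term.} Let $\mu=\nu=0$, and consider only targets that no admissible control reaches. Then $\bar d\neq0$, and $\bar u$ jumps between $a$ and $b$ at the sign changes of $\sigma_{\bar d}$. Again, there are finitely many jumps for all such targets if and only if \K{} holds. Sufficiency is Corollary \ref{C:levels} with $\ell=0$. For necessity, take $d$ from the proof of Theorem \ref{T:finite}\,(ii), carried out with the level $1$. Then $\sigma_{Ad}=-\sigma_d'$ has infinitely many sign changes in $(0,T)$, and $Ad$ is the residual of a target as in \eqref{E:target}.

(iii) \emph{Several space dimensions.} Let $A$ be any positive definite self-adjoint operator with compact resolvent whose $n$th eigenvalue is at least $c\,n^\delta$ for some $c,\delta>0$. An example is the Dirichlet Laplacian on a bounded domain. Given $g$, let $\lambda_1<\lambda_2<\dots$ be the eigenvalues on whose eigenspaces $g$ has a nonzero projection, and assume that there are infinitely many. Let $v_n$ be the normalized projections, and let $H$ be their closed span. The component of the target orthogonal to $H$ only adds a constant to the objective. Conditions \K{} and \Kp{} are understood in $H$.

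We add the requirement $\sum_{n\in J}\lambda_n^{-3/4}<\infty$ to Lemma \ref{L:pf} and to the definition of an exceptional set. It ensures that $B_J$ has order less than one and that $s_R$ is finite and tends to zero. It holds for lacunary sets and, by Lemma \ref{L:krein}, for the set produced in the proof of Theorem \ref{T:crit}. No separation of the eigenvalues was used. Therefore Theorems \ref{T:crit}, \ref{T:finite}, \ref{T:uniform}, and \ref{T:rate} hold with the same proofs, except that the targets in the negative statements are only claimed to lie in $H$.

\end{document}
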